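# A tight subexponential approximation scheme for constrained $k$-means clustering in low dimensional Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$-means in $\mathbb R^d$, for constant $d\ge 2$, when every cluster must obey a constraint on its size or on its number of points in each of constantly many colors. This covers capacities, lower bounds, fairness and diversity. The known general approximation schemes have a running time whose exponent is at least linear in $k$, even in the plane.

We determine the optimal exponent. A single algorithm computes a $(1+\varepsilon)$-approximation under any such constraint, with no violation and no additional centers, in time
$$2^{O\left((k/\varepsilon)^{\frac{d-1}{d+1}}+\varepsilon^{-O(d)}\right)}$$
times a polynomial in the input length. For constant $\varepsilon$, the exponent is $O(k^{1/3})$ in the plane and $O(\sqrt k)$ in $\mathbb R^3$. Under Gap-ETH the exponent is optimal up to a constant factor in every dimension. This holds for constant $\varepsilon$, and also for $\varepsilon=k^\theta$ with any fixed $\theta$ between a negative constant and $1$. We obtain corresponding tight bounds for all higher powers of the distance.

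## 1 Introduction

Let $P$ be a multiset of $n$ points in $\mathbb R^d$ and let $m$ be a positive integer. A $k$-clustering consists of at most $k\le n$ centers and an assignment $\alpha$ of the points to these centers. Its cost is
$$\operatorname{cost}(\alpha)=\sum_{p\in P}\|p-\alpha(p)\|^m .$$
The cases $m=1$ and $m=2$ are $k$-median and $k$-means. For constant $d$, both have approximation schemes that are polynomial in $n$ and $k$ [ARR98, CFS21].

Under *constraints*, a point may have to use a center other than the closest one. Ding and Xu [DX15] and Bhattacharya, Jaiswal and Kumar [BJK18] gave approximation schemes that handle many constraints at once. Schmidt and Wargalla [SW21] showed that in low dimension, one *movement-based* coreset serves all constraints on the color distributions of the clusters. Enumerating solutions on this coreset takes time exponential in $k/\varepsilon$. We ask how much of this dependence on $k$ is necessary.

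**Definition 1.** Let the points be colored with $\ell$ colors. The *profile* of a cluster is the vector in $\mathbb N^\ell$ that counts its points of each color. A *cluster-wise constraint* consists of a multiset $F$ of candidate centers and a set $\mathbf K_c\subseteq\mathbb N^\ell$ for each $c\in F$. A solution chooses at most $k$ candidates and assigns the points to them such that the cluster of each chosen $c$ has its profile in $\mathbf K_c$. The least cost of a solution is denoted by $\operatorname{opt}$.

In the *discrete* case $F$ is finite. In the *continuous* case centers may be placed anywhere in $\mathbb R^d$ and all sets $\mathbf K_c$ are equal.

We assume only that a solution exists and that membership in $\mathbf K_c$ can be tested in polynomial time. No assignment oracle is required. Coordinates are integers, and $|I|$ is the input length. The numbers $d\ge2$, $\ell$ and $m$ are constants, and $O(\cdot)$ may depend on them.

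**Example 2.** With one color and $\mathbf K_c=\{l_c,\dots,u_c\}$ we obtain lower bounds, hard non-uniform capacities, both together, or exact cluster sizes.

**Example 3.** In fair clustering [BCFN19] there are several, possibly overlapping, groups of points. The share of each group in each cluster must lie in a prescribed interval. The color of a point is then the set of groups it belongs to. Diversity constraints and chromatic constraints (no color twice in a cluster) are also cluster-wise, and so is any combination of these examples.

We set
$$\beta=\frac{d-1}{(m-1)d+1},$$
which equals $\frac{d-1}{d+1}$ for $k$-means. In our main result, $\varepsilon$ may be larger than $1$.

**Theorem 4.** *Let $m\ge2$. There is a randomized algorithm that, given a cluster-wise constraint and $\varepsilon>0$, computes a solution in time*
$$2^{O\left((k^{m-1}/\varepsilon)^{\beta}+\varepsilon^{-32(d-1)}\right)}\cdot|I|^{O(1)} .$$
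*With probability at least $1/2$, its cost is at most $(1+\varepsilon)\operatorname{opt}$.*

The first term of the exponent dominates as long as $\varepsilon\ge k^{-1/(32(d+1))}$. This term cannot be improved under the Gap Exponential Time Hypothesis (Gap-ETH), which we recall in Section 4.

**Theorem 5.** *Let $m\ge 2$, and let $\varepsilon=\varepsilon_0k^\theta$ for constants $\varepsilon_0>0$ and $-\frac1{md+1}<\theta<m-1$. Under Gap-ETH there is a $c>0$ such that no algorithm computes a $(1+\varepsilon)$-approximation in time $2^{c(k^{m-1}/\varepsilon)^\beta}|I|^{O(1)}$. This holds in every dimension $d\ge2$, for one fixed fairness constraint with four overlapping groups.*

From dimension three on, the dependence on $k$ is optimal for much simpler constraints as well.

**Theorem 6.** *Let $m=2$ and $d\ge3$. Under Gap-ETH there are $\varepsilon,c>0$ such that no algorithm computes a $(1+\varepsilon)$-approximation in time $2^{ck^{(d-1)/(d+1)}}|I|^{O(1)}$ under any one of the following constraints:*

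1. *every cluster has at most three points;*
2. *there are three colors, and no color occurs twice in a cluster;*
3. *there are three colors, and they are equally frequent in every cluster.*

Under ETH, both theorems hold with a polylogarithmic loss in the exponent. The $k$-median problem behaves differently: there our algorithm is quasi-polynomial in $k$ (Appendix C).

To see where the exponent comes from, let $m=2$ and cut a cube of side $L$ by a random hyperplane. An assignment of length $h$ is cut with probability about $h/L$. Rerouting it through a grid of portals with spacing $s\ge h$ costs about $s^2$. So we can afford $s^2=\varepsilon hL$, which gives $(L/\varepsilon h)^{(d-1)/2}$ portals.

For small $h$ this is far too many, and here the idea behind movement-based coresets helps. Whatever the constraint is, we may add to $h$ the distance from the point to a good *unconstrained* solution. Only about $kh/L$ centers of that solution lie within distance $h$ of the hyperplane, and only the portals near them are needed. The smaller of the two counts is at most $(k/\varepsilon)^{(d-1)/(d+1)}$.

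It remains to describe the traffic through the portals with $O(1)$ bits per portal, although the constraint may be sensitive to every single point. We round the traffic down and pass the remainder on to coarser portals. This changes the routes but not the clustering.

**Closely related work.** Approximation schemes for constrained $k$-means are given in [DX15, BJK18, CL19, BFS21, SW21, BGI25]. In all of them the exponent is at least linear in $k$. In fixed dimension, constant factors are achievable in polynomial time for capacities with $(1+\varepsilon)k$ centers [CMD26] and for fairness with fractional assignments [CMSD26]. Subexponential algorithms are known for fair $k$-center with relaxed fairness bounds [KRS26] and, in terms of $n$, for exact unconstrained $k$-means [BBFMX26]. Gap-ETH lower bounds for unconstrained clustering appear in [CKSS26].

Cohen-Addad [CA20, Theorem 1.2] states a quasi-polynomial approximation scheme for uniform capacities in doubling metrics, for every exponent $m$. For $m=2$ and $d\ge3$, this is incompatible with Theorem 6 unless ETH fails. We do not use that result. Our lower bounds say nothing about its $k$-median case or about capacities in the plane.

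Several of our tools are known. Random dissections with portals were applied to clustering in [ARR98]. Errors are charged to an approximate solution in [HM04, CFS21, SW21]. Networks in which a route climbs a tree, crosses one arc and descends again are used in [AFPVX17] and, for capacitated clustering, in [CMD26]. Varying the portal resolution to avoid logarithmic factors is in the spirit of [KNW21]. What is new in the algorithm is the choice of arcs, which balances the two counts above, and the rounding of their loads.

Unlike [SW21], we do not treat constraints that couple all clusters, such as $k$ different size bounds that are not attached to candidate centers.

## 2 A network for all cluster-wise constraints

In this section and the next, $m\ge2$ and $F$ is finite. Appendix B reduces the continuous case to this one. After a translation, the set $X$ of locations of points and candidates lies in $[0,2^H)^d$ with $H=O(|I|)$.

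We first compute a set $A$ of at most $k$ *anchors* by running a constant-factor approximation for the unconstrained problem, for example local search [GT08]. A constraint can only increase the optimum, so
$$\sum_{p\in P}\operatorname{dist}(p,A)^m=O(\operatorname{opt}).\tag{1}$$

Next we build a random decomposition whose cuts avoid the anchors. Let $Y$ be an interval of a coordinate axis. A point $y$ in the middle third of $Y$ is *good* if, for every $t>0$, at most $36kt/|Y|$ anchors have their coordinate on this axis in $[y-t,y+t]$.

The good points have measure at least $|Y|/6$, by the argument of the Hardy–Littlewood maximal inequality. Indeed, every bad point is the midpoint of an interval whose length is less than $|Y|/(18k)$ times the number of anchors in it. Disjoint intervals of this kind have total length at most $|Y|/18$. By the Vitali covering lemma, the bad points therefore have measure at most $|Y|/6$.

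On each axis we define nested partitions into half-open intervals. Level $H$ consists of $[0,2^H)$. To pass from level $i$ to level $i-1$, we cut every interval longer than $2^{i-1}$ at a uniformly random good point, and repeat until no such interval is left. Two rounds suffice because $(2/3)^2<1/2$. By induction, all intervals of level $i$ have length in $(2^i/3,2^i]$. The bad points of an interval form $O(k^2)$ explicit subintervals, so the cuts can be drawn from a fine lattice with polynomially many bits.

A *cell* of level $i$ is a product of $d$ intervals of level $i$ that meets $X$. The cells form a tree. Each cell is divided into at most $4^d$ children by at most $3d$ hyperplanes. A cell of level $i\le0$ contains only one location.

**Lemma 7.** *The decomposition has the following properties.*

1. *For distinct $x,y\in X$, the lowest cell containing both has level $i$ with probability $O(\|x-y\|/2^i)$.*
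2. *For every cell $T$ of level $i$ and every $t>0$, at most $O(kt/2^i)$ anchors lie within distance $t$ of a hyperplane dividing $T$.*

*Proof.* Suppose that $x$ and $y$ share a cell of level $i$. On each axis, at most two successive cuts can separate them on the way to level $i-1$. Each of these cuts has density at most $12/2^i$, which gives the first claim. The second claim holds because all cuts are good points of intervals longer than $2^{i-1}$. ∎

We now fix the parameters. Let $J\ge8$ be the smallest integer with
$$2^{J((m-1)d+1)}\ge k^{m-1}/\varepsilon\qquad\text{and}\qquad 2^{J/32}\ge1/\varepsilon .$$
Set
$$W=2^{J(d-1)},\qquad j_0=\lfloor J/8\rfloor,\qquad \varepsilon_j=\varepsilon\,2^{-|j-J|/32},\qquad \tau_j=\left(2^{-jm}/\varepsilon_j\right)^{\frac1{m-1}} .$$
Then $W=O\big(1+(k^{m-1}/\varepsilon)^\beta+\varepsilon^{-32(d-1)}\big)$ and $\sum_j\varepsilon_j=O(\varepsilon)$. The sequence $\tau_j$ is decreasing, and
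$$\tau_j\le2^{-j}\ \text{ for } j>j_0,\qquad\qquad k\tau_j\le W2^{-(j-J)}\ \text{ for } j\ge J.\tag{2}$$
The first inequality is equivalent to $\varepsilon_j\ge2^{-j}$. It follows from $\varepsilon_j\ge2^{-(J+|j-J|)/32}$ and $J<8j$. The second holds for $j=J$ by the choice of $J$, and $\tau_{j+1}\le\tau_j/2$ for $j\ge J$.

**Definition 8.** An *arc* is an ordered pair of cells of one of the following kinds. Every cell $T$ *owns* the *loop* $(T,T)$, which has depth $0$. If $T$ has level $i\ge1$, it also owns:

- the *coarse arcs*, of depth $j_0$. These are all pairs $(U,V)$ of cells of level $i-j_0$ that lie in different children of $T$.
- the *fine arcs* of each depth $j>j_0$. These are the pairs $(U,V)$ of cells of level $i-j$ in different children of $T$ for which some anchor is within distance $\tau_j2^i$ of both $U$ and $V$.

The *price* of $(U,V)$ is the maximum of $\|x-y\|^m$ over $x\in U\cap X$ and $y\in V\cap X$. The arcs with the same owner and the same depth $j\ge j_0$ form a *bundle*, provided there are any.

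**Lemma 9.** *Let $T$ be a cell of level $i$.*

1. *$T$ owns $O(\sqrt W)$ coarse arcs.*
2. *$T$ owns $O(W2^{-|j-J|})$ fine arcs of depth $j$. In particular, no arc has depth more than $j_{\max}=dJ+O(1)$.*
3. *Let $Q$ be a descendant of $T$ of level $i-g$, where $1\le g\le j$. Then $O(W2^{-g/2})$ fine arcs of $T$ of depth $j$ have an endpoint in the subtree of $Q$.*

*Proof.* There are $O(2^{2dj_0})=O(2^{dJ/4})$ coarse arcs, and $d/4\le(d-1)/2$.

Let $(U,V)$ be a fine arc of depth $j$. Some hyperplane dividing $T$ separates $U$ from $V$. The anchor from Definition 8 is therefore within distance $\tau_j2^i$ of this hyperplane, and by Lemma 7 there are $O(k\tau_j)$ such anchors. Since $\tau_j2^i\le2^{i-j}$, each of them gives rise to $O(1)$ arcs. So there are $O(k\tau_j)$ fine arcs of depth $j$. By (2), this proves the second claim for $j\ge J$.

Moreover, $U$ and $V$ are within distance $2\cdot2^{i-j}$ of each other and hence of the hyperplane. For $0\le g\le j$, a cell of level $i-g$ contains $O(2^{(j-g)(d-1)})$ cells of level $i-j$ that are this close to a hyperplane dividing $T$. Each of them is an endpoint of $O(1)$ arcs of the bundle.

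With $g=0$, this proves the second claim for $j\le J$. It also proves the third claim when $j-J\le g/2$, because then $2^{(j-g)(d-1)}\le W2^{-g/2}$. When $j-J>g/2$, the third claim follows from the second. ∎

From now on, the cells of level $-j_{\max}$ are the leaves of the tree. Let $\eta_j=2^{-m-1}$ for $j>j_0$, and let $\eta_{j_0}=2^{-mj_0-1}$.

**Definition 10.** A *routing* of an assignment $\alpha$ selects for every point $p$ an arc $(U,V)$ with $p\in U$ and $\alpha(p)\in V$. Its price is the sum of the prices of the selected arcs. The *load* of an arc in a color is the number of points of that color that use it.

A routing is *rounded* if the following holds for every bundle and every color. If the bundle has depth $j$ and consists of $R$ arcs, then there is a power of two $u\in[1,n]$ such that the loads of these arcs are multiples of $u$ and sum to at most $2uR/\eta_j$.

The price of a routing is at least the cost of its assignment. The next theorem is an approximate converse. Its proof never changes the assignment, which is why the constraint plays no role in it.

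**Theorem 11.** *Let $\alpha$ be an optimal solution. For every outcome of the decomposition, $\alpha$ has a rounded routing. The expected price of the cheapest one is at most $(1+O(\varepsilon))\operatorname{opt}$.*

*Proof.* A point located at its center uses the loop of its leaf, at price $0$. For every other point $p$ let
$$D=\|p-\alpha(p)\|,\qquad h=D+\operatorname{dist}(p,A).$$
These numbers do not depend on the decomposition. By (1), the sum of $h^m$ over all points is $O(\operatorname{opt})$.

*The initial routing.* Let $T$ be the lowest cell that contains $p$ and $\alpha(p)$, and let $i\ge1$ be its level. Let $j$ be the largest integer $j>j_0$ with $h\le\tau_j2^i$, or $j=j_0$ if there is none. We route $p$ over the pair of cells of level $i-j$ that contain $p$ and $\alpha(p)$. This pair is an arc of $T$, because the anchor closest to $p$ is within distance $h$ of both $p$ and $\alpha(p)$.

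We call $s=2^{i-j}$ the *resolution* of $p$ and $s^m$ its *weight*. The price of the arc is at most
$$(D+2\sqrt d\,s)^m\le D^m+O(s^m)+\begin{cases}O(sD^{m-1})&\text{if }D>\sqrt d\,s,\\0&\text{otherwise.}\end{cases}\tag{3}$$

By the choice of $j$, we have $2^i<h/\tau_{j+1}$. Lemma 7 gives
$$\mathbb E[s^m]\le\sum_{j\ge j_0}\ \sum_{i:\,2^i<h/\tau_{j+1}}O(D2^{-i})\,2^{(i-j)m}
=\sum_{j\ge j_0}O\!\left(\frac{D\,2^{-jm}\,h^{m-1}}{\tau_{j+1}^{m-1}}\right)
=\sum_{j\ge j_0}O(\varepsilon_{j+1}h^m)=O(\varepsilon h^m).$$
Here the inner sum is geometric because $m>1$.

Now consider the last term of (3). If $j>j_0$, then $D\le\tau_j2^i\le s$ by (2), and the term vanishes. So it occurs only if $j=j_0$ and $\sqrt d\,2^{i-j_0}<D\le\sqrt d\,2^i$, which leaves $O(j_0)$ levels $i$. Each of them contributes $O(D2^{-i})\cdot2^{i-j_0}D^{m-1}$ to the expectation. The total is
$$O(j_02^{-j_0}D^m)=O(2^{-J/32}D^m)=O(\varepsilon D^m).$$

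*Rounding.* We process the depths $j=j_{\max},\dots,j_0$ in this order. Consider a bundle of depth $j$ with $R$ arcs, and a color whose current total load on it is $\Phi$. Let $u$ be the largest power of two with $u\le\max\{1,\eta_j\Phi/R\}$. Then $\Phi\le2uR/\eta_j$. We remove fewer than $u$ points from each arc so that its load becomes a multiple of $u$. In total, at most $(u-1)R\le\eta_j\Phi$ points are removed.

If $j>j_0$, a point removed from $(U,V)$ moves to the pair of parents of $U$ and $V$. This pair is an arc of the same owner, since $j-1\ge j_0\ge1$ and $\tau_{j-1}\ge\tau_j$. The resolution of the point doubles. If $j=j_0$, a removed point moves to the loop of the owner, and its resolution grows by the factor $2^{j_0}$. A processed bundle is never changed again, so the final routing is rounded.

Let $w_j$ be the total weight at depth $j$ in the initial routing, and let $w_j'$ be the total weight there just before depth $j$ is processed. By the choice of $\eta_j$, the points that leave depth $j$ have total new weight at most $w_j'/2$. Hence
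$$\sum_jw_j'\le\sum_jw_j+\tfrac12\sum_jw_j',$$
and the right-hand side also bounds the final total weight. So the total weight at most doubles.

Inequality (3) remains valid with the new resolutions. Every moved point satisfies $D\le\sqrt d\,s$, because it either came from a fine arc or now uses the loop of a cell containing both $p$ and $\alpha(p)$. The last term of (3) therefore does not grow. Summing (3) over all points proves the theorem. ∎

## 3 Algorithms for cluster-wise constraints

We view routings as flows. Every cell $U$ gets two nodes $U^\uparrow$ and $U^\downarrow$. If $T$ is the parent of $U$, there are *tree edges* $U^\uparrow\to T^\uparrow$ and $T^\downarrow\to U^\downarrow$ of price $0$. An arc $(U,V)$ becomes the edge $U^\uparrow\to V^\downarrow$. A point in a leaf $U$ supplies one unit of its color at $U^\uparrow$. A chosen center in a leaf $V$ demands its profile at $V^\downarrow$.

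A routing yields an integral flow for each color. Conversely, integral flows decompose into paths that climb the tree, use one arc and descend. They thus yield an assignment with the demanded profiles, together with a routing of the same price.

The *state* of a cell $Q$ consists of

- the number of centers chosen in $Q$,
- the flow of each color on the two tree edges between $Q$ and its parent, and
- the loads of all arcs that are owned by a proper ancestor of $Q$ and have an endpoint in the subtree of $Q$.

It thus records the flow on every edge that enters or leaves the subtree of $Q$.

**Lemma 12.** *For every cell $Q$ one can enumerate a list of $2^{O(W)}n^{O(1)}$ states that contains the state of $Q$ in every rounded routing of a solution.*

*Proof.* The first two parts of a state have at most $(k+1)(n+1)^{2\ell}$ values. A bundle that matters for the third part is determined by its depth $j$ and by the number $g$ of levels between its owner and $Q$, where $1\le g\le j\le j_{\max}$. There are $O(J^2)$ such bundles. The number of ways to choose their units $u$ for all colors is at most
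$$(1+\log_2n)^{O(J^2)}\le n\cdot2^{O(J^2\log J)}\le n\cdot2^{O(W)}.$$

Fix the units, a bundle and a color. The loads on the $r$ relevant arcs, divided by $u$, form a vector in $\mathbb N^r$ whose sum is at most $B=2R/\eta_j$.

For a coarse bundle, $r=O(\sqrt W)$ and $B=2^{O(J)}$. At most $j_0$ coarse bundles matter, so together they have $2^{O(J^2\sqrt W)}=2^{O(W)}$ possible load vectors.

For a fine bundle, the number of vectors is
$$\binom{r+B}{r}=\sum_t\binom rt\binom Bt\le\sum_t\frac{(rB)^t}{(t!)^2}\le e^{2\sqrt{rB}}.$$
By Lemma 9, $\sqrt{rB}=O(W2^{-g/4-|j-J|/2})$. The sum of these bounds over all $g$ and $j$ is $O(W)$. ∎

*Proof of Theorem 4.* We run a dynamic program over the tree. For every cell $Q$ and every listed state, we compute the least total price of the flow on arcs owned by cells in the subtree of $Q$. The minimum is over all choices of centers, allowed profiles and flows inside the subtree that agree with the state and induce listed states at all descendants.

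At a leaf, the state determines the flow on the loop and the total demand. We have to decide whether this demand is a sum of allowed profiles of the prescribed number of candidates in the leaf. This is a knapsack-type computation over $\{0,\dots,n\}^\ell$ and takes polynomial time.

At an inner cell $Q$ we try all listed states of its at most $4^d$ children and all flows on its loop. We keep a combination if

- the numbers of centers add up,
- every arc has the same loads in all states in which it occurs, and
- flow is conserved at $Q^\uparrow$ and $Q^\downarrow$.

Its value is the sum of the values of the children plus the price of the flow on the arcs owned by $Q$. At the root we take the best state with at most $k$ centers and no flow on parent edges. The total time is $2^{O(W)}|I|^{O(1)}$.

The result is a solution whose cost is at most the computed price. By Lemma 12, this price is at most that of any rounded routing of an optimal solution. By Theorem 11, the nonnegative difference between the cost and $\operatorname{opt}$ has expectation $O(\varepsilon)\operatorname{opt}$. We divide $\varepsilon$ by a constant and apply Markov's inequality. ∎

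The same program can insist on exactly $k$ centers. With a second counter it also handles $z$ outliers, modeled as singleton clusters as in [SW21]. In that case $k+z$ replaces $k$ in the running time.

For $k$-means, [SW21] compute in one pass a colored point set with integer weights and size $\tilde O(k\varepsilon^{-d}\log n)$. For all centers and all prescribed profiles, it preserves the cost of the best assignment up to a factor $1\pm\varepsilon$. Applying Theorem 4 to the expanded coreset gives the following.

**Corollary 13.** *Consider continuous $k$-means under a cluster-wise constraint, and fix $\varepsilon\in(0,1)$. From a one-pass summary of $\tilde O(k\log n)$ weighted points, the centers and profiles of a $(1+\varepsilon)$-approximate solution can be computed with constant probability in time $2^{O(k^{(d-1)/(d+1)})}|I|^{O(1)}$. The constraint may be chosen after the pass.*

## 4 Hardness for fairness, capacities and chromatic constraints

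We use the randomized form of Gap-ETH [Din16, MR17]. It asserts that for some $\delta>0$, no algorithm running in time $2^{\delta N}$ distinguishes the following two kinds of 3-CNF formulas with $N$ clauses. A *yes-instance* is satisfiable. In a *no-instance*, every assignment violates at least $\delta N$ clauses.

By the linear-size reduction of [PY91], we may assume that every variable occurs $O(1)$ times. Under ETH, sparsification [IPZ01] and the quasi-linear PCP theorem [Din07] give the same statement for time $2^{N/\operatorname{polylog}N}$. This yields the ETH versions of our theorems.

For $m>1$, a long chain of closely spaced clusters can pass a surplus point along at little cost. We use such chains as wires.

**Definition 14.** A *layout* is a family of edge-disjoint trees in the grid graph $\mathbb Z^d$, called *wires*. Every wire has at least one edge and a type in $\{1,2,3,4\}$. Wires of equal type are vertex-disjoint. A *junction* is a vertex that lies on four wires. A *selection* assigns a number $x_v\in\mathbb N$ to each junction $v$. A wire is *correct* if the numbers of its junctions sum to $1$.

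Let $\Lambda=N^{1/(d-1)}$. We prove the next lemma in Appendix A.

**Lemma 15.** *Given a formula, one can compute in polynomial time a layout with $O(\Lambda^d)$ edges that has the following properties.*

1. *For a yes-instance, some selection makes all wires correct.*
2. *For a no-instance, every selection leaves $\Omega(N)$ wires incorrect.*
3. *If $d\ge3$, there are $6N$ wires of each type, and wires meet only at junctions. At each junction, the wires of types $1,2,3$ end, and they arrive along three different axes. Property 2 holds even if only wires of these three types are counted.*

We scale the layout by a large even integer $\mu$, and we call the images of the grid vertices *nodes*. Every input point will lie on a wire and belong to that wire.

**Observation 16.** *Suppose that a set of input points has diameter less than $\mu/2$ and contains points of at least two wires. Then all these wires pass through one node, and this node is at distance less than $\mu/2$ from every point of the set.*

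*Proof.* Grid edges without a common endpoint are at distance at least $\mu$. Points on two different edges with a common endpoint are at least as far from each other as from that endpoint. So any two points of the set on different wires are closer than $\mu/2$ to a node that lies on both wires. No point is that close to two nodes, so the node is the same for all such pairs. ∎

*Proof of Theorem 5.* The colors are the pairs $(i,\sigma)$ with $i\in\{1,2,3,4\}$ and $\sigma=\pm1$. For a set $C$ of points, let its *surplus* $t_i(C)$ be its number of points of color $(i,+1)$ minus its number of points of color $(i,-1)$.

Let $(H_{ri})$ be a $4\times4$ Hadamard matrix whose first row consists of ones. Group $G_r$ consists of the colors $(i,\sigma)$ with $\sigma H_{ri}=1$. We require that $G_1$ makes up at least half of every cluster, and that each of $G_2,G_3,G_4$ makes up exactly half. Since $|C\cap G_r|-|C\setminus G_r|=\sum_iH_{ri}t_i(C)$, a cluster is fair if and only if
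$$t_1(C)=t_2(C)=t_3(C)=t_4(C)\ge0.$$
We write $t(C)$ for this common value. No singleton is fair.

For each scaled wire, of type $i$ say, we place a point at each of its integer positions. The point has color $(i,+1)$ if its coordinate sum is even, and color $(i,-1)$ otherwise. Nodes are even, and every odd position has exactly two neighbors on its wire. Root the wire at any of its nodes and match each odd position with its child. This pairs up all points of the wire except the root. In particular, every wire has surplus $1$.

Call a point *ordinary* if it is not at a node, and let $n_0$ be the number of ordinary points. Each of them is at distance at least $1$ from every other point. We have $n\le C_0\Lambda^d\mu$ for a constant $C_0$, and $n-n_0=O(\Lambda^d)$. We will choose $k\ge C_0\Lambda^d\mu$.

*Yes-instances.* Take a selection that makes all wires correct. Each wire has exactly one junction with $x_v=1$. The four points at such a junction form a fair cluster of cost $0$. The remaining points form fair pairs at distance $1$, which we serve from their midpoints. Hence
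$$\operatorname{opt}\le2^{-m}n_0+O(\Lambda^d).\tag{4}$$

*No-instances.* Consider any solution. Call a point *far* if its distance to its center is at least $\mu/4$, and let $b$ be the number of far points. A cluster is *clean* if it has no far point. A wire is *spoiled* if it has a point in a cluster that is not clean. By Observation 16, the points of a cluster that are not far belong to at most four wires. So at most $5b$ wires are spoiled.

A clean cluster $C$ with $t(C)>0$ contains all four types. By Observation 16, it lies next to a unique junction and meets exactly the four wires of that junction. Let $x_v$ be the sum of $t(C)$ over these clusters at $v$.

Let $w$ be an unspoiled wire of type $i$. Every cluster that meets $w$ is clean and has all its points of type $i$ on $w$. The surplus of $w$ therefore equals $\sum_{v\in w}x_v$, so $w$ is correct. Lemma 15 now implies $b=\Omega(N)$.

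We claim that a cluster with $\nu$ ordinary points and $b'$ far points costs at least $2^{-m}(\nu-2b')+b'(\mu/4)^m$. At most one ordinary point is closer than $1/2$ to the center, which proves the claim for $b'\ge1$. Suppose that $b'=0$ and that an ordinary point is at distance $r<1/2$ from the center. The cluster has a second point, which is at distance at least $1-r$, and $r^m+(1-r)^m\ge2\cdot2^{-m}$. So the claim holds in this case too. Summing over all clusters gives, for large $\mu$,
$$\operatorname{opt}\ge2^{-m}n_0+\Omega(N\mu^m).\tag{5}$$

*Parameters.* Since $n_0=O(\Lambda^d\mu)$ and $\Lambda^d=N\Lambda$, a $(1+\varepsilon)$-approximation distinguishes (4) from (5) as soon as
$$\varepsilon\mu\ge1\qquad\text{and}\qquad\mu^{m-1}\ge C_1\varepsilon\Lambda$$
for a suitable constant $C_1$. Write $\gamma=(m-1)d+1$. Let $k$ be the smallest integer with $k^{m-1}/\varepsilon\ge C_2\Lambda^{\gamma}$, where $\varepsilon=\varepsilon_0k^\theta$ and $C_2$ is a large constant. Let $\mu$ be the largest even integer with $C_0\Lambda^d\mu\le k$. Then
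$$\mu=\Theta\big(k^{(1+d\theta)/\gamma}\big)\qquad\text{and}\qquad\varepsilon\mu=\Theta\big(k^{(1+(md+1)\theta)/\gamma}\big).$$
Both tend to infinity by the assumption on $\theta$. Moreover,
$$\mu^{m-1}\ge\left(\frac{k}{2C_0\Lambda^d}\right)^{m-1}\ge\frac{C_2}{(2C_0)^{m-1}}\,\varepsilon\Lambda .$$
So both conditions hold for large $N$. The instance has size polynomial in $N$, and $(k^{m-1}/\varepsilon)^\beta=\Theta(\Lambda^{d-1})=\Theta(N)$. For small $c$, an algorithm as in the theorem contradicts Gap-ETH. ∎

*Proof of Theorem 6.* Delete the wires of type $4$, and let $\mu$ be a multiple of $8$. At every junction, shorten each of the three remaining wires by $\mu/8$. Their three *tips* then have mutual distance $\Delta=\sqrt2\mu/8$, and no two wires are closer than $\Delta$.

At each integer position of each wire, place three points, one of each color. On each wire of type $i$, add one extra point of color $i$ at one of these positions. Set $k=n/3=O(\Lambda^d\mu)$. Under each of the three constraints, all cluster sizes in a solution are multiples of $3$.

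For a yes-instance, take a selection that makes all wires correct. On a wire of type $i$, consider the path from the extra point to the tip at the selected junction. Each position on this path other than the tip hands one point of color $i$ to the cluster at the next position. This costs $2/3$ per step and leaves one point of color $i$ at the tip. The three leftover points at a selected junction form a cluster of cost $\Delta^2$. Every cluster now has exactly one point of each color, so
$$\operatorname{opt}\le6N\Delta^2+O(\Lambda^d\mu).$$

Now consider any solution for a no-instance. The cost of a cluster $C$ is at least $1/|C|$ times the sum of the squared distances over its unordered pairs. If $C$ has $n_1,\dots,n_s\ge1$ points on $s$ different wires, its cost is therefore at least
$$\frac{\Delta^2}{2|C|}\sum_{a=1}^sn_a(|C|-n_a)\ge\frac{s-1}2\,\Delta^2.$$
For $s=2$, the left-hand side is even at least $\frac23\Delta^2$, because $|C|\ge3$.

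Link two wires if they share a cluster. The number of points on each wire is $1$ modulo $3$, so every connected component consists of $3j$ wires for some $j\ge1$. By connectivity, the numbers $s-1$ of its clusters sum to at least $3j-1$. The component thus costs at least $\frac{3j-1}2\Delta^2$. This equals $\Delta^2$ for $j=1$ and is at least $\frac54j\Delta^2$ for $j\ge2$.

Suppose that $j=1$ and that the three wires have no common junction. If one cluster meets all three, its diameter is at least $\mu/2$ by Observation 16, and it costs at least $\mu^2/8=4\Delta^2$. Otherwise two clusters meet two wires each, and together they cost at least $\frac43\Delta^2$.

So a component costs at least $\frac13\Delta^2$ per wire if it consists of the three wires of a junction, and at least $\frac5{12}\Delta^2$ per wire otherwise. Select one such junction for each component of the first kind. This makes all wires of these components correct, so by Lemma 15 there are $\Omega(N)$ wires in components of the second kind. Hence $\operatorname{opt}\ge(1+\Omega(1))\cdot6N\Delta^2$.

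Let $\mu$ be a sufficiently large constant times $\Lambda$. Then the two cases differ by a constant factor, and $k^{(d-1)/(d+1)}=O(\Lambda^{d-1})=O(N)$. ∎

Both proofs also apply to the discrete case, with the centroids of all sets of at most four points as candidates. We leave open whether constraints with a single color admit a faster scheme in the plane.

## A Formulas yield layouts

*Proof of Lemma 15.* We begin with a linear-size version of the classical reduction to three-dimensional matching [GJ79, Pet94]. Repeating literals if necessary, we assume that every clause has exactly three.

For each occurrence $o$ of a variable, create elements $a_o^0,a_o^1$ of type 1, $b_o$ of type 2 and $c_o$ of type 3. Order the occurrences of each variable cyclically, and let $o'$ follow $o$. Create the triples $(a_o^0,b_o,c_o)$ and $(a_o^1,b_{o'},c_o)$.

For each clause, create three further pairs of elements of types 2 and 3. The first pair forms a triple with each $a_o^v$ such that $o$ belongs to the clause and the value $v$ makes its literal true. The other two pairs form a triple with each of the six elements $a_o^v$ of the clause. There are $6N$ elements of each type, and every element lies in at most six triples.

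We consider the equations $\sum_{t\ni e}x_t=1$, one for each element $e$, with an unknown $x_t\in\mathbb N$ for each triple $t$. The equations of the elements $b_o,c_o$ of a variable hold exactly if, for some value $v$, its triples cover every $a_o^{1-v}$ once and no $a_o^v$. So a satisfying assignment yields a solution: the first pair of each clause covers a true literal, and the other pairs cover the two remaining elements.

Conversely, let any $x$ be given. Assign the value $v$ to every variable whose equations hold. A clause is then satisfied if the equations of its variables, of its elements $a_o^v$ and of its first pair hold. Each equation concerns $O(1)$ clauses. For a no-instance, every $x$ therefore violates $\Omega(N)$ equations.

Finally, give each element of type 3 a copy of type 4 that lies in the same triples. The triples become quadruples, and we now draw them.

*The plane.* Number the elements $e=1,2,\dots$ in the order of their types. Element $e$ gets a *row*, which is a horizontal wire of its type at height $4e$ across the whole drawing. Let $y_i$ be the height of the lowest row of type $i$.

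Quadruple number $t$ gets a junction at $(12t+3,0)$. Four *stems*, of types $i=1,2,3,4$, leave it to the left, upwards, to the right and downwards, respectively. Stem $i$ runs at height $0$ (for $i=4$, at height $-1$) to the column $\xi=12t+3(i-1)$. There it climbs to $(\xi,y_i-2)$.

Let $e$ be the element of type $i$ in $t$. We add the edge from $(\xi,4e)$ to $(\xi,4e-1)$ to the row of $e$. We join $(\xi,y_i-2)$ to $(\xi,4e-1)$ by three *bridge wires*. They have the three types other than $i$ and run along the columns $\xi-1$, $\xi$ and $\xi+1$.

A stem crosses only rows of smaller type, and its bridge wires cross only rows of type $i$. So this is a layout, and it has $O(N^2)$ edges. Its junctions are those of the quadruples and the two ends of each bridge.

A stem and its bridge wires are correct exactly if the lower end of the bridge has the number $1-x_t$ and the upper end has the number $x_t$. If this holds for all quadruples containing $e$, then the row of $e$ is correct exactly if the equation of $e$ holds. Every wire is associated with a single element, so properties 1 and 2 follow.

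*Dimension $d\ge3$.* We use a form of the cube wiring theorem [BBKMZ20] and include a proof. We call the last coordinate the height. The claim is that for every permutation $\pi$ of $[q]^{d-1}$ there are vertex-disjoint grid paths of length $O(q)$ from the positions $2u$ at height $0$ to the positions $2\pi(u)$ at a common height $O(q)$. The inner vertices of the paths lie strictly between these two heights.

By König's edge coloring theorem, a permutation of a product $[q]\times Y$ is a composition of three permutations. The first and third change only the first component, and the second changes only the second component. By induction, $\pi$ is a composition of $2d-3$ permutations that each change only one coordinate. We stack their drawings, so it suffices to treat one permutation $\sigma$ that changes only coordinate $r$.

Choose another coordinate $r'\le d-1$. The path of $u$ does the following:

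1. It climbs to height $u_r$ and takes one step in direction $r'$.
2. It runs along axis $r$ to the coordinate $2\sigma(u)_r+1$ and takes one step back in direction $r'$.
3. It climbs to height $q+1$, takes one step back in direction $r$, and climbs one more step.

Two paths can only interfere if their starting points agree outside coordinate $r$. In that case their first climbs have distinct even $r$-coordinates, their runs have distinct heights, their second climbs have distinct odd $r$-coordinates, and their last steps have distinct even $r$-coordinates above height $q$. This proves the claim.

Let $q=\Theta(\Lambda)$ be a sufficiently large multiple of $12$. Give each quadruple four positions at the bottom and each element six positions at the top, in both cases consecutive along the first axis. Use the claim to connect the $i$-th position of each quadruple to a position of its element of type $i$, and discard the unused paths. At the top, join the positions of each element by a straight segment.

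The junction of a quadruple lies one step below its second position. We connect it to the four positions as follows:

- to the first by running backwards along the first axis and going up;
- to the second by going straight up;
- to the third by stepping along the second axis, running along the first axis, stepping back and going up;
- to the fourth by stepping down, running along the first axis and going up.

The wires now correspond to the elements and the junctions to the quadruples. There are $O(Nq)=O(\Lambda^d)$ edges, and all three properties hold. ∎

## B Candidate centers for the continuous case

Let $\delta=\min\{\varepsilon,1\}/m$, and consider a cluster $C$ of an optimal solution. We may assume that its center $c$ lies in the convex hull of $C$. If all points of $C$ coincide, then $c$ is an input location.

Otherwise $C$ costs at least $2^{-m}$, because coordinates are integers. Let $r=\max\{\operatorname{dist}(c,C),1/(2n)\}$. Then $|C|r^m$ is at most the cost of $C$. By Minkowski's inequality, moving $c$ by at most $\delta r$ multiplies this cost by at most $(1+\delta)^m=1+O(\min\{\varepsilon,1\})$. The profile does not change.

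It therefore suffices to offer $k$ copies of each of the following candidates. For every $p\in P$ and every power of two $\rho$ between $1/(2n)$ and $2\operatorname{diam}(P)$, we take the points within distance $2\rho$ of $p$ in a dyadic grid of spacing $\Theta(\delta\rho)$. We also take all input locations. These are $\delta^{-d}|I|^{O(1)}$ candidates. After rescaling to integer coordinates we have a discrete instance, and the additional factor $\delta^{-O(1)}$ is absorbed by the bound of Theorem 4.

## C An approximation scheme for constrained $k$-median

**Theorem 17.** *Let $m=1$ and $\varepsilon\in(0,1)$. Under any cluster-wise constraint, a $(1+\varepsilon)$-approximation can be computed with probability at least $1/2$ in time $2^{(\log(4k)/\varepsilon)^{O(d)}}|I|^{O(1)}$.*

*Proof.* We use only loops and coarse arcs, with a depth $j_0\ge1$ such that $2^{j_0}=\Theta(\log(4k)/\varepsilon)$. Consider a point $p$, with the notation from the proof of Theorem 11.

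Some anchor lies within distance $h$ of a hyperplane that divides $T$. The second part of Lemma 7 therefore gives $2^i=O(kh)$. Since also $2^i\ge D/\sqrt d$, only $O(\log(4kh/D))$ levels are possible. By the first part of Lemma 7,
$$\mathbb E[s]=O\big(2^{-j_0}D\log(4kh/D)\big)=O\big(2^{-j_0}h\log(4k)\big)=O(\varepsilon h).$$
The price paid by $p$ is at most $D+2\sqrt d\,s$, and rounding again at most doubles the sum of the resolutions.

A state involves at most $j_0$ bundles. Each has $O(2^{2dj_0})$ arcs, and once the unit is fixed, each load has $2^{O(j_0)}$ possible values. The dynamic program of Section 3 thus runs in the stated time. ∎
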